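# Evacuation Gating for Arbitrary Trip Lengths in the Generalized Bathtub Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study origin gating that minimizes total evacuation delay in the Generalized Bathtub Model. Hammerl et al. (2025) state that a single-switch release is optimal when trip lengths have a non-decreasing hazard rate. We show that this fails already for uniform trip lengths, and we replace it by a result that holds for every bounded trip-length distribution.

Suppose that demand is deterministic and that the pace (inverse speed) is convex below the critical accumulation. Then a scalar recursion, which involves only the speed–density relationship, gives a feedback rule that is exactly optimal among all policies that release shorter trips first. The rule is optimal among all policies for triangular and trapezoidal diagrams at every demand level, and for the Greenshields diagram up to 2.5 times the jam accumulation. For every convex pace, its excess over the unrestricted optimum is at most an explicit constant that does not depend on the number of vehicles. An example shows that this excess can be positive. For triangular and trapezoidal diagrams, we also prove near-optimality under geometric Brownian demand with small drift and volatility, both in expectation and for a risk-averse objective.

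*Keywords*: Evacuation, Generalized Bathtub Model, Origin Gating, Feedback Control, Scheduling

## 1 Introduction

An authority that evacuates a city must decide how many vehicles to admit to the streets, and which ones. Each additional vehicle starts its own trip sooner but may slow down all others. This paper resolves that trade-off in a reservoir model with heterogeneous trip lengths.

Reservoir models let all vehicles move at one speed, determined by their number. Daganzo [1] derived the rule of holding the accumulation at its critical value in a model without individual trip lengths. Trip lengths enter explicitly in Fosgerau [2] and in the Generalized Bathtub Model of Jin [3], from which we take the cumulative travel distance as a clock. For commuters with identical trip lengths, social optima with departures in masses are studied in [4, 5]. Ameli et al. [6] compute social optima for heterogeneous commuters numerically. So and Daganzo [7] treat priority rules for evacuation along a freeway.

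The closest work is Hammerl, Jin, Seshadri, Rasmussen and Nielsen [8], whose problem we adopt. Their main result (Proposition 3) concerns trip lengths with an increasing failure rate (IFR). It states that every optimal policy releases all trips up to some length at time zero and all remaining trips at one later time. Their Propositions 1 and 2 state that shorter trips should always leave first.

The problem is also one of scheduling. Shortest-first sequencing minimizes total completion time on identical machines [9]. Our result for triangular and trapezoidal diagrams is a continuum counterpart of that fact, and our quadratic lower bound is a fluid form of the one in [10]. Rates that depend on the number of running jobs are considered in [11], with explicit results for inversely proportional rates, and in [12] for identical jobs with due dates. For preemptive jobs sharing a divisible server, [13, 14] obtain optimal allocations that do not depend on job sizes, with a cost that is linear in the sorted sizes. Our solution has the same form, although vehicles cannot be interrupted or given individual speeds. We are not aware of an earlier exact solution for heterogeneous trips when the speed falls already before capacity is reached.

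The contributions are as follows. First, for deterministic demand and convex pace, we find the best shortest-first policy for any bounded trip-length distribution and any horizon. We prove that it is globally optimal for the diagrams and demand ranges named in the abstract, and we bound its excess delay otherwise. Second, we show that for every speed–density relationship with finite capacity, single-switch release of uniform trip lengths costs asymptotically at least $14/9$ times the optimum as demand grows, if the horizon is long enough. Third, for triangular and trapezoidal diagrams, we bound the loss of the rule under the stochastic demand of [8].

Section 2 sets up the model. Section 3 contains the results and proofs. Section 4 applies them to the Copenhagen parameters of [8], and Section 5 lists what remains open.

## 2 Modeling Framework

**Demand.** A mass $M$ of vehicles is ready to leave at time $0$. We label vehicles by a rank $r\in(0,M)$ so that the trip length $x(r)\in(0,X]$ is non-increasing and right-continuous, and we put $x(M)=0$. Writing $|\cdot|$ for Lebesgue measure,
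$$G(y)=|\{r:x(r)>y\}|$$
is the mass of trips longer than $y$. Atoms are allowed.

**Supply.** The lane length is normalized to one. The speed $V:[0,\infty)\to[0,\infty)$ is a non-increasing function of the accumulation $n$. We assume that the flow $nV(n)$ attains a positive maximum $q$, and we let $K$ be its smallest maximizer. Define the pace
$$c(n)=\begin{cases}1/V(n),&n\le K,\\ n/q,&n\ge K.\end{cases}$$
It is non-decreasing and satisfies $n/q\le c(n)\le 1/V(n)$. Our main assumption is

> **(C)** $1/V$ is convex on $[0,K]$.

It holds whenever $V$ is concave or log-concave on $[0,K]$, and it does not restrict the congested branch. Since $c(n)\ge n/q$ with equality at $K$, (C) makes $c$ convex and $(1/q)$-Lipschitz on $[0,\infty)$. We say that $V$ is of *free-flow type* if it equals a constant $v_f$ on $[0,K]$. Triangular and trapezoidal diagrams are of this type.

**Policies.** A policy is a measurable release-time map $\tau:(0,M)\to[0,\infty]$ together with an absolutely continuous *odometer* $z$ such that $z(0)=0$ and, almost everywhere,
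$$\dot z(t)=V(n(t)),\qquad n(t)=|\{r:\tau(r)\le t<C(r)\}|.$$
Here the arrival time $C(r)$ is the first time at which $z$ reaches $z(\tau(r))+x(r)$, or $\infty$ if there is none. This is the conservation law of [3, 8] written along its characteristics. As in (P1)–(P3) of [8], a positive mass may be released at one instant.

A policy is *inside-out* if $\tau$ is non-increasing in $r$, so that shorter trips leave first. It is *single-switch* if, for some $x_0$ and $t_b$, it has $\tau=0$ on $\{x\le x_0\}$ and $\tau=t_b$ elsewhere.

**Objective.** For a horizon $T\in(0,\infty]$, the delay is
$$D=\int_0^M\min\{C(r),T\}\,dr .$$
It counts waiting and travelling vehicles, as does the delay with which [8] poses the problem. (The cost displayed in their Proposition 3 omits waiting vehicles. Read literally, it is minimized by releasing nobody.) For random demand, the objective is $J[D]=\mathbb E[D]+\beta\,\mathrm{AVaR}_\alpha[D]$, where $\beta\ge0$ and $\mathrm{AVaR}_\alpha$ is the average value at risk at level $\alpha\in(0,1)$. Demand is deterministic until Section 3.3.

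## 3 Solution Strategy

### 3.1 Analytical Solution via a Wave Recursion

Consider first a mass $r$ of trips of unit length, sent in successive waves. If $r_j$ vehicles remain when wave $j$ starts, the least cost of such a plan is
$$P(r)=\inf\Big\{\sum_{j=0}^{k-1}r_j\,c(r_j-r_{j+1}):\ r=r_0>r_1>\dots>r_k=0\Big\},\qquad P(0)=0. \tag{1}$$
Recursions of this kind are familiar from batch scheduling [15]. Lemma 4 shows that, under (C),
$$P(r)=\min_{0\le w\le r}\{r\,c(r-w)+P(w)\}. \tag{2}$$
Let $\omega(r)$ be the smallest minimizer in (2). Both $P$ and $\omega$ depend on $V$ alone.

For a non-decreasing Lipschitz function $\Psi$ on $[0,M]$ with $\Psi(0)=0$, define
$$\mathcal D[\Psi,G]=\min_{s\ge0}\Big\{sT+\int_0^X\Psi\big((G(y)-s)^+\big)\,dy\Big\},$$
with the convention $0\cdot\infty=0$. Let $\underline\Psi(r)$ be the integral over $(0,r)$ of the non-decreasing rearrangement of $\Psi'$ on $(0,M)$. If $\Psi$ is convex, then $\underline\Psi=\Psi$.

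**Proposition 1 (Optimal release for arbitrary trip lengths).** *Assume (C), and let $M$, $x(\cdot)$ and $T$ be arbitrary.*

**(a)** *The least delay of an inside-out policy is $D^\circ=\mathcal D[P,G]$. It is attained as follows. Withhold the $s^*$ longest trips, where $s^*$ is a minimizer in $\mathcal D[P,G]$. Whenever a mass $R$ of the other vehicles has not yet arrived, keep exactly the $\omega(R)$ longest of them waiting. The accumulation then never exceeds $K$. If $T\ge(\int G+KX)/q$, one may take $s^*=0$, and*
$$D^\circ=\int_0^X P(G(y))\,dy .$$

**(b)** *Every policy satisfies*
$$D\ \ge\ \mathcal D[\underline P,G]\ \ge\ D^\circ-\frac{K^2X}{4q}.$$
*If $P$ is convex on $[0,M]$, the policy in (a) is optimal among all policies.*

**(c)** *$P$ is convex on $[0,M]$ in each of the following cases.*

1. *$2Kc'(K-)\le c(0)$, with $M$ arbitrary. Then $\omega(r)=(r-K)^+$. This includes every diagram of free-flow type, for which $P(r)=v_f^{-1}\sum_{j\ge0}(r-jK)^+$.*
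2. *$V(n)=v_f(1-n/n_{\rm jam})^+$ (Greenshields), with $M\le\frac52 n_{\rm jam}$.*

We call the feedback $\omega(r)=(r-K)^+$ the *capacity rule*. The proof of Proposition 1 is divided into five lemmas, of which the first three do not use (C).

Given a set $S$ of vehicles and odometer readings $b(r)$ at their release, put $e=b+x$ and
$$R(\zeta)=|\{r\in S:e(r)>\zeta\}|,\qquad w(\zeta)=|\{r\in S:b(r)>\zeta\}|.$$
These are the remaining mass and the waiting mass of $S$ at odometer reading $\zeta$. Also put $G_S(y)=|\{r\in S:x(r)>y\}|$.

**Lemma 1 (Delay on the odometer).** *For a policy with finite delay, let $S$ be the set of vehicles that arrive by time $T$, and let $s=M-|S|$ and $b=z\circ\tau$. Then*
$$D\ge sT+\int_0^\infty R\,c(R-w)\,d\zeta. \tag{3}$$
*Conversely, let $S$ be measurable and let $b\ge0$ be bounded and measurable on $S$, with $R-w\le K$. Then some policy releases only $S$, does so at the readings $b$, and has $\int_S C\,dr=\int_0^\infty R\,c(R-w)\,d\zeta$.*

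*Proof.* Suppose $\dot z(t)=V(n(t))>0$. Then $z(t')>z(t)$ for all $t'>t$, so every $r\in S$ with $b(r)\le z(t)<e(r)$ is travelling at time $t$. Hence $n(t)\ge(R-w)(z(t))$. It follows that $\dot z(t)\,c\big((R-w)(z(t))\big)\le1$ for almost every $t$. Integration over $[0,C(r)]$ gives
$$C(r)\ge\int_0^{e(r)}c(R-w)\,d\zeta\qquad(r\in S),$$
and integration over $S$ gives (3).

For the converse, let $z$ be the inverse of $\zeta\mapsto\int_0^\zeta c(R-w)$, and put $\tau=z^{-1}\circ b$ on $S$. Then $n(t)=(R-w)(z(t))\le K$, so $\dot z=1/c(n)=V(n)$, and the bound on $C(r)$ is an equality. ∎

**Lemma 2 (Rearrangement).** *Let $\Psi$ be as above and let $b$ be integrable on $S$. Then*
$$\int_0^\infty[\Psi(R)-\Psi(w)]\,d\zeta\ \ge\ \int_0^X\underline\Psi(G_S(y))\,dy .$$
*If $b$ is non-increasing in $r$, the left side equals $\int_0^X\Psi(G_S(y))\,dy$.*

The majorization step below is a case of the Lorentz–Shimogaki inequality [16]. We include its short proof.

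*Proof.* Let $e^*,b^*,x^*$ be the non-increasing rearrangements on $(0,|S|)$, and put $\ell=e^*-b^*\ge0$. By Fubini's theorem, the left side equals $\int\Psi'\ell$. If $b$ is non-increasing, then $\ell=x^*$, and $\int\Psi'x^*=\int\Psi(G_S)$.

In general, for $a\ge0$,
$$\int(\ell-a)^+=\int_0^\infty\big(R(\zeta+a)-w(\zeta)\big)^+d\zeta\le\int_0^\infty|\{b\le\zeta<e-a\}|\,d\zeta=\int_a^\infty G_S,$$
with equality at $a=0$. If $F\subset(0,|S|)$ has $|F|\le k$, then $\int_F\ell\le ka+\int_a^\infty G_S$. For $a=\inf\{y\ge0:G_S(y)\le k\}$, this bound equals $\int\min\{k,G_S\}$. So the integral of $\ell$ over the complement of $F$ is at least $\int(G_S-k)^+$.

Apply this to $F=\{\Psi'\le\lambda\}\cap(0,|S|)$ with $k(\lambda)=|\{r\in(0,M):\Psi'(r)\le\lambda\}|$, and integrate over $\lambda>0$. The claim follows, because
$$\underline\Psi(r)=\int_0^\infty(r-k(\lambda))^+\,d\lambda. \tag{4}$$
∎

**Lemma 3 (Monotone feedback is realizable).** *Let $\omega:[0,M]\to[0,M]$ be any non-decreasing, left-continuous function with $\omega(r)\le r$, some iterate of which vanishes identically. Then there is a bounded non-increasing $b$ on $S=(0,M)$ such that $w(\zeta)=\omega(R(\zeta))$ for all $\zeta\ge0$.*

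*Proof.* Put $\phi(r)=\max\{u\in[0,M]:\omega(u)\le r\}$. Then $\phi$ is non-decreasing and right-continuous, and
$$\omega(u)\le r\iff u\le\phi(r).$$
Hence some iterate of $\phi$ is identically $M$. Since $x(M)=0$, the sum
$$b(r)=\sum_{j\ge1}x(\phi^j(r))$$
has boundedly many nonzero terms. The function $e=b+x$ is non-increasing and right-continuous, with $e(M)=0$ and $b=e\circ\phi$. Therefore
$$b(r)>\zeta\iff\phi(r)<R(\zeta)\iff r<\omega(R(\zeta)).\qquad∎$$

**Lemma 4 (Structure of the recursion).** *Under (C), the infimum in (1) is attained, $P$ is locally Lipschitz, and (2) holds. Every minimizer in (2) satisfies $r-w\le K$, and*
$$\frac rq\le P'(r)\le\frac{r+K}{q}\quad\text{almost everywhere.} \tag{5}$$
*The smallest minimizer $\omega$ satisfies the hypotheses of Lemma 3.*

*Proof.* *Existence.* Take consecutive waves of sizes $n,n'$, and let $r'\ge n'$ be the mass remaining between them. Merging the two changes the cost by
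$$(r'+n)[c(n+n')-c(n)]-r'c(n')\ \le\ \frac{(r'+n)n'}{q}-r'c(0)\ \le\ r'\Big[\frac{n+n'}{q}-c(0)\Big].$$
So merging never increases the cost when $n+n'\le qc(0)$, and on a bounded interval of $r$ a bounded number $N$ of waves suffices. Write $r_j=\theta_jr$ with $1=\theta_0\ge\dots\ge\theta_N=0$. Allowing empty waves does not lower the cost. This represents $P$ as the minimum of a compact family of equi-Lipschitz functions. Separating the first wave gives (2).

*Lower bound in (5).* Remove a small mass $\varepsilon$ from the last wave of an optimal plan. Every $r_j$ with $j<k$ falls by $\varepsilon$, so
$$P(r-\varepsilon)\le P(r)-\varepsilon\sum_jc(r_j-r_{j+1})\le P(r)-\varepsilon r/q .$$

*Upper bound in (5).* Let $P^+$ denote the upper right Dini derivative. We show that $P^+(r)\le(r+K)/q$ by induction on the number of waves in an optimal plan. For $r=0$ we have $P^+(0)\le c(0)\le K/q$. Now let the plan start with a wave $n=r-w$, and suppose $P^+(w)\le(w+K)/q$. If $n>K$, replacing $w$ by $w+\varepsilon$ in (2) changes the value by at most $\varepsilon(w+K-r)/q+o(\varepsilon)<0$. This is impossible, so $n\le K$. Enlarging the first wave then gives $P^+(r)\le c(n)+r/q\le(K+r)/q$. Every minimizer in (2) starts an optimal plan, so all minimizers have $r-w\le K$.

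*Properties of $\omega$.* We use the usual increasing-differences argument [17]. For $w<w'\le r$, the difference $r[c(r-w)-c(r-w')]$ is non-decreasing in $r$, because $c$ is convex and non-decreasing. So if $w'$ is strictly better than $w$ at $r$, it stays so at every larger $r$. Hence $\omega$ is non-decreasing. By continuity, $\omega(r-)$ is a minimizer at $r$, so $\omega(r-)=\omega(r)$.

Finally, suppose $\omega(r)>0$ and $r-\omega(\omega(r))\le qc(0)$. By merging, $\omega(\omega(r))<\omega(r)$ would be a smaller minimizer at $r$. So the iterates of $\omega$ reach zero in a bounded number of steps. ∎

**Lemma 5 (Convexity).** *Part (c) of Proposition 1 holds.*

*Proof of case 1.* Put $\kappa=c'(K-)$. Define $\Psi(0)=0$ and $\Psi(r)=rc(m)+\Psi(r-m)$, where $m=\min\{r,K\}$. This is the cost of a particular plan, so $\Psi\ge P$. For $u=jK+v$ with $0<v<K$,
$$\Psi'(u)=jc(K)+(vc(v))'.$$
The last term is non-decreasing, from $c(0)$ to $c(K)+K\kappa\le c(K)+c(0)$. Hence $\Psi$ is convex, and $\Psi'(u)\ge(j+1)c(0)\ge(u+K)\kappa$. For $0\le n\le m$, we obtain
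$$\Psi(r)-\Psi(r-n)=rc(m)-\int_{r-m}^{r-n}\Psi'\le r\,[c(m)-(m-n)\kappa]\le rc(n).$$
All waves of an optimal plan have size at most $K$, so summing along it gives $\Psi\le P$. Thus $P=\Psi$, and $(r-K)^+$ is a minimizer in (2). By Lemma 4 it is the smallest one.

*Proof of case 2.* Rescale so that $V=(1-n)^+$. Then $K=\frac12$, $q=\frac14$, and $c$ is $C^1$. On $[0,\frac12]$ we have $c'=c^2$ and $c''=2c^3$. We show that on $[0,\frac52]$ the function $p=P'$ is Lipschitz and satisfies
$$p(r)\ge1+2r,\qquad p'(r)\ge\min\Big\{2,\frac{12-p(r)}5\Big\}\quad\text{a.e.} \tag{6}$$
By (5), $p\le12$ on this interval, so (6) implies convexity.

Let $\bar r=(3-\sqrt5)/2$, the solution of $rc'(r)=1$. For $w\le r\le\bar r$, we have $r[c(r)-c(r-w)]\le w\le P(w)$. So $P(r)=r/(1-r)$ on $[0,\bar r]$, and (6) holds there.

Suppose the claim holds on $[0,a]$, where $\bar r\le a\le\frac52$. Let $\bar r<r\le a+\frac1{10}$, let $w$ be a minimizer in (2), and put $n=r-w$. By (5),
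$$r\le rc(n)=P(r)-P(w)\le n(4r+2),$$
so $n>\frac1{10}$ and $w<a$. Also $w>0$, because $rc'(r)>1=p(0)$. Write $\gamma=c(n)\le2$ and $\pi=p(w)\le12$. The first-order condition is
$$r\gamma^2=\pi,\qquad\text{equivalently}\qquad r+\sqrt{r/\pi}=1+w .$$
It defines $r$ as a smooth function of $(w,\pi)$ with positive partial derivatives. Since $p$ is Lipschitz and non-decreasing on $[0,a]$, the map $w\mapsto r$ is increasing and bi-Lipschitz, and it sends $0$ to $\bar r$. Differentiating (2) and the first-order condition gives, with $u=p'(w)$,
$$p(r)=\pi+\gamma,\qquad p'(r)=H(u):=u-\frac{(u-\gamma^2)^2}{u+2\gamma\pi}\quad\text{a.e.}$$
The first formula agrees at $\bar r$ with the derivative from the left, so $p$ is Lipschitz on $[0,a+\frac1{10}]$. Since $\gamma\ge4n$, it also gives $p(r)\ge1+2r$. Moreover, $\gamma^2=\pi/(w+n)\ge(1+2w)/(w+\frac12)=2$.

The function $H$ is non-decreasing on $[0,\infty)$, as $H'(u)=\big(1-\frac{u-\gamma^2}{u+2\gamma\pi}\big)^2$. It therefore suffices to prove $H(u_0)\ge(12-\pi-\gamma)/5$ for $u_0=\min\{2,(12-\pi)/5\}$.

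- If $\pi\ge2$, the required inequality is $5(\gamma-u_0/\gamma)^2\le u_0/\gamma+2\pi$. On $[\sqrt2,2]$ the left side increases in $\gamma$ and the right side does not. At $\gamma=2$ the inequality reads $(\pi-2)(\pi-20)\le0$, which is true.
- If $\pi<2$, it is $5(\gamma^2-2)^2\le(\pi+\gamma-2)(2+2\gamma\pi)$. We have $\pi\ge n\gamma^2=\gamma^2-\gamma$. Hence $\pi+\gamma-2\ge\gamma^2-2\ge0$, and
$$2+2\gamma\pi-5(\gamma^2-2)\ge(2-\gamma)(6+3\gamma-2\gamma^2)\ge0 .$$
Multiplying the two bounds gives the inequality.

So (6) extends to $[0,a+\frac1{10}]$, and finitely many steps complete the proof. ∎

*Proof of Proposition 1.* By (2), $R\,c(R-w)\ge P(R)-P(w)$. Every policy with finite delay therefore satisfies
$$D\ \ge\ sT+\int R\,c(R-w)\,d\zeta\ \ge\ sT+\int[P(R)-P(w)]\,d\zeta. \tag{7}$$
Also $G_S\ge(G-s)^+$. Lemma 2 now gives $D\ge\mathcal D[\underline P,G]$ in general, and $D\ge D^\circ$ for inside-out policies.

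To attain $D^\circ$, apply Lemma 3 to $S=(s^*,M)$, with ranks shifted by $s^*$. By Lemma 4, $R-w\le K$, so Lemma 1 yields an inside-out policy. Since $w=\omega(R)$,
$$\int_SC\,dr=\int[P(R)-P(w)]\,d\zeta=\int P\big((G-s^*)^+\big)\,dy .$$
Thus its delay is at most $D^\circ$. By (5), withholding a mass $s$ lowers the last integral by at most $s(\int G+KX)/q$. This gives the condition for $s^*=0$ and proves (a).

For (b), let $F_\lambda=\{r\in(0,M):P'(r)\le\lambda\}$. By (4),
$$P(r)-\underline P(r)=\int_0^\infty\min\big\{|(0,r)\setminus F_\lambda|,\ |F_\lambda\setminus(0,r)|\big\}\,d\lambda .$$
By (5), the two measures are at most $(r+K-q\lambda)^+$ and $(q\lambda-r)^+$. Their minimum integrates to at most $K^2/(4q)$, and integration over $y\in[0,X]$ proves (b). Part (c) is Lemma 5. ∎

The formula for $D^\circ$ has a simple reading. Each layer $dy$ of distance costs as much as evacuating $G(y)$ identical trips of length $dy$, and one feedback achieves this for all layers at once.

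As an illustration, take the three-cohort example of [8], with $V=1-n$ and masses $\frac13$ of lengths $1$, $10$ and $19$. For $T=\infty$, the optimum is $P(1)+9P(\frac23)+9P(\frac13)\approx20.68$. The sequential release described there as optimal costs $21$.

The convexity hypothesis in (b) cannot be dropped. Let $T=\infty$ and
$$V(n)=\min\Big\{1,\ \frac2{1+n},\ \frac4{3n}\Big\}.$$
The flow is concave, (C) holds, and $K=2$. For $r\ge1$, only waves of size between $1$ and $2$ need be considered in (2). This gives
$$P(r)=r\ \text{ on }[0,1],\qquad P(r)=\tfrac12r(1+r)\ \text{ on }[1,2],\qquad P(r)=\tfrac12r^2+1\ \text{ on }[2,3],$$
and $P(4)=9$. Take a mass $2$ of length $1$ and a mass $2$ of length $2$. The best inside-out delay is $P(4)+P(2)=12$.

Now release (short, long) masses $(\frac74,\frac14)$, $(\frac14,\frac34)$ and $(0,1)$ at odometer readings $0$, $1$ and $2$. The delay is
$$4\cdot\tfrac32+\tfrac94\cdot\tfrac98+\tfrac74\cdot\tfrac{11}8+1=12-\tfrac1{16}.$$
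So the inside-out order asserted in Propositions 1 and 2 of [8] can be strictly suboptimal.

### 3.2 Suboptimality of Single-Switch Release

The next result compares the capacity rule with single-switch policies. Parts (a) and (b) do not require (C).

**Proposition 2 (Cost of a single switch).**

**(a)** *For any $V$ as in Section 2 and $T=\infty$, every policy has $D\ge\frac1{2q}\int G^2$. The capacity rule has, for every $T$,*
$$D\le\frac1{2q}\int G^2+\frac Kq\int G .$$

**(b)** *For any such $V$, let trip lengths be uniform on $(0,X]$ and let $T\ge MX/q$. Then every single-switch policy has $D\ge7M^2X/(27q)$, which is at least $14/(9+27K/M)$ times the delay of the capacity rule. In particular, no single-switch policy is optimal if $M>27K/5$.*

**(c)** *Assume (C), let $c$ be either constant or strictly increasing on $[0,K]$, and let the trip-length distribution have no atoms. If a single-switch policy is optimal, then almost all vehicles that arrive by time $T$ were released at time $0$, and their mass is at most $K$. In particular, none is optimal if $(M-K)T>\int P(G)$.*

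*Proof.* (a) The convex function $\Psi(r)=r^2/(2q)$ satisfies $\Psi(R)-\Psi(w)\le R(R-w)/q\le R\,c(R-w)$. Lemmas 1 and 2 give the lower bound. For the upper bound, take
$$\Psi(r)=\frac Kq\sum_{j\ge0}(r-jK)^+\le\frac{r^2}{2q}+\frac{Kr}q .$$
When $w=(R-K)^+$, we have $R\,c(R-w)\le RK/q=\Psi(R)-\Psi(w)$. Now apply Lemmas 1–3.

(b) The vehicles that arrive by time $T$ are the shortest ones. Let their mass be $M'=M-s$, and put $f=M/X$. Suppose a mass $m$ of them is released in the second wave, at reading $\zeta_b$. Intervals on which $R=w$ contribute nothing to $\int R(R-w)$, so we may assume $r_b:=M'-f\zeta_b\ge m$.

Before $\zeta_b$, the remaining mass falls from $M'$ to $r_b$ with $w=m$. Afterwards $w=0$, and $R$ falls to zero at rate $f$, except for a pause of length $\zeta_b$ at the level $m$. Hence
$$f\int R(R-w)\,d\zeta=\frac{M'^3}3-m\int_{r_b}^{M'}(r-m)\,dr\ \ge\ \frac{M'^3}3-\frac{m(M'-m)^2}2\ \ge\ \frac{7M'^3}{27}.$$
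By (3), $D\ge sT+7(M-s)^3/(27qf)$. For $T\ge MX/q$, this is smallest at $s=0$. By (a), the capacity rule costs at most $M^2X/(6q)+KMX/(2q)$.

(c) An optimal single-switch policy is inside-out, so its delay is $D^\circ$ and both inequalities in (7) are equalities. Thus $w(\zeta)$ is a minimizer in (2) at $R(\zeta)$ for almost every $\zeta$. Since there are no atoms, $R$ is continuous.

Suppose a mass $m>0$ of $S$ is released at $t_b>0$. Then $\zeta_b=z(t_b)>0$, as otherwise (3) would be strict. Put $r_b=R(\zeta_b)\ge m$. By continuity, $m$ is a minimizer at $r_b$, and $0$ is a minimizer at every $r\le r_b$. So $r_b\le K$ and $P(r)=rc(r)$ on $[0,r_b]$.

The convex function $w\mapsto r_bc(r_b-w)+wc(w)$ is then minimal at both $0$ and $m$, hence constant on $[0,m]$. Both of its convex summands must be affine there. This makes $c$ constant on $[0,m]$ and strictly increasing on $[r_b-m,r_b]$, contrary to the hypothesis.

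So $w\equiv0$, and $0$ is a minimizer at $|S|$. Lemma 4 gives $|S|\le K$, and hence $D\ge(M-K)T$. ∎

The uniform distribution is IFR, so part (b) contradicts the single-switch statement of [8], taken with zero volatility and the delay $D$, for every diagram with finite capacity. Part (c) shows that for triangular, trapezoidal and Greenshields diagrams, no condition on a continuous trip-length distribution can restore it, except in the trivial case described there.

### 3.3 Stochastic Demand

Suppose first that demand is random but fixed from time $0$ on, that $T=\infty$, and that $P$ is convex on the range of $M$. The feedback $\omega$ uses only the remaining mass and the order of the trips. By Proposition 1 it is optimal in every scenario, so it minimizes $J$ for all $\alpha$ and $\beta$.

In the model of [8], the waiting population also fluctuates over time. Let $T<\infty$, let $W$ be a Brownian motion with its usual filtration, and put
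$$Z_t(r)=\exp\big((\mu(r)-\tfrac12\sigma(r)^2)t+\sigma(r)W_t\big),\qquad t\le T .$$
We keep $Z$ constant after $T$. The functions $\mu$ and $\sigma$ are assumed Lipschitz in the rank, with maximal absolute values $\bar\mu$ and $\bar\sigma$.

Cohort $r$ has mass $Z_t(r)\,dr$ while it waits. From its release on, it has mass $Y(r)\,dr$, where $Y(r)=Z_{\tau(r)}(r)$. The accumulation is weighted accordingly, and
$$D=\int_0^M\int_0^{C(r)\wedge T}Z_{t\wedge\tau(r)}(r)\,dt\,dr .$$
A policy is *non-anticipating* if $\tau$ is jointly measurable and each $\tau(r)$ is a stopping time. The capacity rule now admits the shortest waiting trips so as to keep the actual accumulation at $K$. Put
$$\Lambda=\frac{\sup_{t,r}Z_t(r)}{\inf_{t,r}Z_t(r)},\qquad\nu=e^{\bar\sigma^2T}-1 .$$

**Proposition 3 (Geometric Brownian demand).** *Let $V$ be of free-flow type, and let $D^\circ=\mathcal D[P,G]$ be the deterministic optimum. The capacity rule is well defined and non-anticipating, and the following hold.*

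**(a)** *On every sample path, the capacity rule has $D\le\Lambda^3D^\circ$, and every policy, even an anticipating one, has $D\ge\Lambda^{-3}D^\circ$. For fixed $\alpha$ and $\beta$, the rule therefore minimizes $J$ up to a factor $1+O(\bar\mu T+\bar\sigma\sqrt T)$ as $\bar\mu T+\bar\sigma\sqrt T\to0$.*

**(b)** *Let $\mu=0$. Every non-anticipating policy has $\mathbb E D\ge D^\circ$, and the capacity rule has*
$$\mathbb ED\le\big(1+\tfrac12\sqrt\nu+\nu\big)D^\circ .$$
*If moreover $-G'\ge f_0>0$ almost everywhere on $(0,X)$, the capacity rule has*
$$\mathbb ED\le D^\circ+\frac{M^3\nu}{2qf_0}.$$

*Proof.* *Construction.* Index vehicles by the actual mass $a$ released before them. Let $\theta(a)$ be their release time and $r(a)$ their rank. Set $\theta=0$ on $[0,K]$, $r(0)=M$, and
$$\theta(a+K)=\theta(a)+\frac{x(r(a))}{v_f},\qquad r'(a)=-\frac1{Z_{\theta(a)}(r(a))}.$$
For $r\le0$, put $x=X$ and extend $\mu,\sigma$ as constants. Only indices with $r(a)>0$ represent vehicles.

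These equations are solved successively on intervals of length $K$. On each path, the right side of the differential equation is measurable in $a$, Lipschitz in $r$, and bounded away from $0$ and $-\infty$. So the solution is unique and reaches $r=0$. The function $\theta$ is non-decreasing, and vehicle $a+K$ enters when vehicle $a$ arrives. Hence the accumulation is at most $K$, with equality while vehicles wait, and the speed is $v_f$.

By induction, $\theta(a)$ is a stopping time at which $r(a)$ is known. So $\tau(r)=\inf\{\theta(a):a\in\mathbb Q_+,\ r(a)<r\}$ is a stopping time. It agrees with the constructed release time for all but countably many ranks.

*Reduction to realized demand.* For any policy, put
$$\tilde G(y)=\int_0^{G(y)}Y\,dr,\qquad\tilde D=\int_0^MY\,(C\wedge T)\,dr .$$
On each path, $\tilde D$ is the delay of a deterministic policy for the demand $\tilde G$. Let $\tilde s$ be the actual mass that has not arrived by time $T$. By (7) and Lemma 2,
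$$\tilde D\ge\tilde sT+\int P\big((\tilde G-\tilde s)^+\big)\,dy\ \ge\ \mathcal D[P,\tilde G]. \tag{8}$$
Under the capacity rule the speed is constant, so withholding the longest trips would not change the arrival times of the others. Proposition 1 therefore gives $\tilde D=\mathcal D[P,\tilde G]$ for this rule.

On $(jK,(j+1)K)$ we have $2P-rP'=(j+1)(r-jK)/v_f\ge0$. Together with convexity, this yields
$$P(\lambda r)\le\max\{\lambda,\lambda^2\}P(r)\qquad(\lambda>0). \tag{9}$$

*Proof of (a).* By (9), $\mathcal D[P,\lambda G]\le\lambda^2\mathcal D[P,G]$ for $\lambda\ge1$ and any demand $G$. Also $\Lambda^{-1}G\le\tilde G\le\Lambda G$ and $\Lambda^{-1}\tilde D\le D\le\Lambda\tilde D$. The pathwise bounds follow.

The functional $J$ is monotone, positively homogeneous and Lipschitz on $L^1$. Moreover,
$$\log\Lambda\le(2\bar\mu+\bar\sigma^2)T+2\bar\sigma\sup_{t\le T}|W_t|,$$
so $\mathbb E|\Lambda^{\pm3}-1|=O(\bar\mu T+\bar\sigma\sqrt T)$. This gives the statement about $J$.

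*Proof of (b).* For a non-anticipating policy, optional sampling gives $\mathbb EY(r)=1$. It also shows that
$$D-\tilde D=\int_0^M\int_0^T\mathbf 1_{\{t<\tau(r)\}}\big(Z_t(r)-Y(r)\big)\,dt\,dr$$
has mean zero. Since $(s,g)\mapsto P((g-s)^+)$ is convex, Jensen's inequality applied to (8) gives $\mathbb ED\ge D^\circ$.

For the capacity rule, bound $\mathcal D[P,\tilde G]$ by withholding the mass $\int_0^{s^*}Y$, whose mean is $s^*$. With $g=(G-s^*)^+$,
$$\mathbb ED\le s^*T+\int_0^X\mathbb E\,P\Big(\int_{s^*}^{s^*+g(y)}Y\,dr\Big)dy\le s^*T+\int_0^X\mathbb E\,P(\xi g(y))\,dy .$$
Here $\xi$ is lognormal with mean $1$ and variance $\nu$. The last step uses Jensen's inequality three times:

1. The inner integral is an average over $r$.
2. $Y(r)$ is a conditional expectation of $Z_T(r)$.
3. $\xi$ has the law of $Z_T(r)$ times an independent variable of mean one.

Now (9) and $\mathbb E\max\{\xi,\xi^2\}\le1+\frac12\sqrt\nu+\nu$ give the first upper bound.

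For the second, $\Phi(u)=\mathbb EP(\xi u)-P(u)$ is non-negative and vanishes at $0$. Hence
$$\mathbb ED-D^\circ\le\int_0^X\Phi(g(y))\,dy\le\frac1{f_0}\int_0^M\Phi(u)\,du=\frac{\mathbb Eh(\xi)-h(1)}{f_0},$$
where
$$h(\lambda)=\int_0^MP(\lambda u)\,du=\sum_{j\ge0}\frac{((\lambda M-jK)^+)^2}{2\lambda v_f}.$$
The function $h$ is $C^1$, and $h''(\lambda)=v_f^{-1}\lambda^{-3}\sum_{jK<\lambda M}(jK)^2\le M^3/q$. Taylor's formula gives $\mathbb Eh(\xi)-h(1)\le M^3\nu/(2q)$. ∎

The failure of single-switch release persists under noise. All weights are at least $\Lambda^{-1}$, so in the setting of Proposition 2(b) the same computation gives $D\ge\Lambda^{-2}\cdot7M^2X/(27q)$ on every path. For a diagram of free-flow type and $M>27K/5$, Proposition 3(a) then shows that the capacity rule has a strictly smaller expected delay once drift and volatility are small enough.

## 4 Application to the Copenhagen Flood Case

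The Amager scenario of [8] uses a triangular diagram with $v_f=65$ km/h, a capacity of $1600$ veh/h per lane and a jam density of $120$ veh/km per lane. The network has $2442.1$ lane-kilometers. This gives $K\approx60{,}100$ vehicles, against a demand of $M\approx135{,}400$.

Since $2K<M<3K$, Proposition 1 gives the deterministic optimum for $T=\infty$ and any trip-length distribution:
$$D^\circ=\frac1{v_f}\int_0^X\big[G+(G-K)^++(G-2K)^+\big]\,dy .$$
The optimal instruction is to release the $K$ vehicles nearest to an exit at once, and then to admit the next nearest vehicle whenever one arrives.

For a numerical illustration, replace the distribution used in [8] by uniform lengths on $(0,11.08]$ km, the diameter of their circular model of the island. The optimal mean evacuation time is then $6.8$ minutes. Releasing everyone at once gives $9.9$ minutes. With zero drift, Proposition 3(b) bounds the expected excess of the capacity rule by $3\nu D^\circ$, provided the horizon is long enough that $s^*=0$. These figures describe the reservoir only and ignore the discharge capacity of the bridges.

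## 5 Conclusion

For deterministic demand and convex pace, the best inside-out evacuation is governed by the scalar recursion (2). The trip-length distribution affects its cost, and the number of vehicles withheld when the horizon is short, but not the feedback rule. The rule is globally optimal when $P$ is convex, which covers triangular and trapezoidal diagrams, and the Greenshields diagram up to $2.5$ times the jam accumulation. No hazard-rate condition is needed, and such a condition does not make a single switch optimal.

Three questions remain open. When $P$ is not convex, we determine the unrestricted optimum only to within $K^2X/(4q)$. Without (C), we have only the bounds of Proposition 2(a), whose gap per vehicle is the mean trip time at the critical speed. For demand that fluctuates over time, we prove near-optimality only for diagrams of free-flow type, and we do not identify the exact optimum.
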